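\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.9truecm]{geometry}

\def\eps{{\varepsilon}}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[Optimal shapes by pointwise comparison]{Optimal shapes for integral functionals by pointwise comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buttazzo and Shrivastava proved that a general integral energy admits an optimal domain among the quasi open subsets of a bounded set of $\R^d$. We derive this theorem from one pointwise inequality, with no auxiliary problem and no semicontinuity theorem for integral functionals. We also give short proofs, under the original assumptions, of their two results on the optimal domain: openness is obtained without H\"older regularity theory, and finite perimeter without the coarea formula.
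\end{abstract}

\maketitle

\textbf{Keywords:} optimal domains, integral functionals, quasi open sets, Mazur's lemma, barriers.

\textbf{2020 Mathematics Subject Classification:} 49Q10, 49J45, 49N60

\section{Introduction}\label{sintr}

Let $p>1$ and let $D$ be a bounded domain of $\R^d$. To a subdomain $\O$ we associate the energies
$$F(u,\O)=\int_\O f(x,u,\nabla u)\,dx,\qquad\F(\O)=\inf\big\{F(u,\O)\ :\ u\in W^{1,p}_0(\O)\big\},$$
and we study the problem
\begin{equation}\label{pb}
\min\big\{\F(\O)\ :\ \O\subset D,\ \O\hbox{ $p$-quasi open}\big\}.
\end{equation}

The main theorem of Buttazzo and Shrivastava \cite{bs}, Theorem \ref{exth} below, asserts that \eqref{pb} has a solution. Their proof already avoids the $\gamma$-convergence used in \cite{bdm}. It introduces a free boundary problem, rewrites its integrand, solves it by the semicontinuity theorem of De Giorgi and Ioffe (see \cite{bu,io}), and compares its minimum with that of \eqref{pb}. The analytic work is contained in the quoted theorem.

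The proof given here replaces all four steps. Along a minimizing sequence, at almost every point, the energy densities eventually lie above a fixed affine function of the gradient. This inequality survives convex combinations, so the lemmas of Mazur and Fatou finish the proof. On a fixed domain, this use of the two lemmas is classical: see Cesari \cite{ce} and Ekeland and Temam \cite[Chapter VIII]{et}. Our observation is that the same affine function also controls the variation of the domain, at no extra cost. The candidate optimal set is $\{u\ne0\}$, as in \cite{bs} and, earlier, in Alt and Caffarelli \cite{ac}.

Theorem \ref{thopen} says that under a growth condition the optimal set is open. In \cite{bs} this is deduced from the H\"older continuity theorem of Giaquinta and Giusti \cite{gg}. We only prove that $u$ stays away from zero near each Lebesgue point where it does not vanish. The idea that a local supremum bound suffices at Lebesgue points is taken from Kuusi \cite{ku} and Liao \cite{li}. We obtain the bound by comparison with a barrier that blows up on the boundary of a ball, which removes the need for cut-off functions, hole filling and decay of oscillation. The iteration is De Giorgi's \cite{dg}. Nonconstant levels appear in it in \cite{ccv}, and singular barriers go back to Keller and Osserman \cite{ke,os}.

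Theorem \ref{tper} gives finite perimeter. As in \cite{bs}, and in the later work \cite{bmv} on problems in control form, we use the truncation method of Bucur \cite{buc}. Here our only change is a shorter ending.

\section{The problem and the existence of an optimal domain}\label{sexis}

Sobolev functions are identified with their quasi continuous representatives, which are defined quasi everywhere (q.e.), that is, up to sets of zero $p$-capacity. Functions of $W^{1,p}_0(D)$ are extended by zero. A set is \emph{$p$-quasi open} if it has the form $\{v>0\}$ with $v\in W^{1,p}(\R^d)$, and $\A$ denotes the class of $p$-quasi open subsets of $D$. For $\O\in\A$, the space $W^{1,p}_0(\O)$ consists of the functions of $W^{1,p}(\R^d)$ that vanish q.e.\ outside $\O$. In particular, if $u\in W^{1,p}_0(D)$, then $\{u\ne0\}\in\A$ and $u\in W^{1,p}_0(\{u\ne0\})$.

The assumptions on $f:D\times\R\times\R^d\to(-\infty,+\infty]$ are those of \cite{bs}:
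\begin{itemize}
\item[(f1)]$f$ is measurable in $x$, and for each $x$ it is lower semicontinuous in $(s,z)$ and convex in $z$;
\item[(f2)]$f(x,s,z)\ge c\big(|z|^p-\alpha|s|^p-a(x)\big)$, with $c>0$, $a\in L^1(D)$, $\alpha<\lambda_{1,p}(D)$;
\item[(f3)]$f(x,0,0)\ge0$.
\end{itemize}
Here $\lambda_{1,p}(D)$ is the largest $\lambda$ such that $\lambda\|u\|_p^p\le\|\nabla u\|_p^p$ on $W^{1,p}_0(D)$. We may take $\alpha\ge0$ and $a\ge0$. As the definition of $F$ requires, the compositions $f(x,u,\nabla u)$ are understood to be measurable.

Besides Rellich's theorem and Fatou's lemma, we use three textbook facts.
\begin{itemize}
\item[(a)]A Sobolev function $u$ satisfies $\nabla u=0$ a.e.\ on $\{u=0\}$.
\item[(b)](Mazur's lemma.) If $z_n\rightharpoonup z$ in $L^p$, there are finite convex combinations $\sum_{n\ge k}\theta_{kn}z_n$ that converge to $z$ in $L^p$ and a.e.\ as $k\to\infty$.
\item[(c)](Separation.) If $\phi:\R^d\to(-\infty,+\infty]$ is convex and lower semicontinuous and $t<\phi(z_0)$, there is an affine function $\ell$ with $\ell<\phi$ on $\R^d$ and $\ell(z_0)=t$.
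\end{itemize}

\begin{theo}\label{exth}
If $f$ satisfies (f1), (f2), (f3), then problem \eqref{pb} has a solution. More precisely, $F$ attains its infimum over the pairs $(u,\O)$ with $\O\in\A$ and $u\in W^{1,p}_0(\O)$, at a pair with $\O=\{u\ne0\}$.
\end{theo}

\begin{proof}
Let $m\le F(0,\emptyset)=0$ be the infimum, let $(u_n,\O_n)$ be a minimizing sequence, and put $e_n=1_{\O_n}f(x,u_n,\nabla u_n)$. By (f2), $u_n$ is bounded in $W^{1,p}_0(D)$. Along a subsequence, $u_n\to u$ weakly in $W^{1,p}_0(D)$ and a.e., with $|u_n|$ dominated in $L^p$. By (f2) again, the $e_n$ have a common integrable lower bound. Put
$$\O=\{u\ne0\},\qquad e=1_\O f(x,u,\nabla u),$$
and use (b) to choose convex combinations with $\sum_{n\ge k}\theta_{kn}\nabla u_n\to\nabla u$ a.e.

Fix $x\in D$ outside a null set, so that both pointwise limits hold at $x$, and each of $u_n$, $u$ vanishes at $x$, together with its gradient, if $x$ is not in the corresponding domain. Let $t<e(x)$. By (f3) we have $t<f(x,u(x),\nabla u(x))$, so (c) gives an affine function $\ell<f(x,u(x),\cdot)$ with $\ell(\nabla u(x))=t$. We claim that
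\begin{equation}\label{key}
e_n(x)\ge\ell\big(\nabla u_n(x)\big)\qquad\hbox{for all large }n.
\end{equation}
Otherwise the inequality fails along a subsequence of one of two kinds.
\begin{itemize}
\item Along it $x\notin\O_n$. Then $u(x)=\lim u_n(x)=0$, so $\nabla u_n(x)=0=\nabla u(x)$ and $\ell(\nabla u_n(x))=t<e(x)=0=e_n(x)$, a contradiction.
\item Along it $x\in\O_n$. Then $f(x,u_n(x),\nabla u_n(x))<\ell(\nabla u_n(x))$, so $\nabla u_n(x)$ is bounded, by (f2) and $p>1$. By (f1), a cluster point $z$ satisfies $f(x,u(x),z)\le\ell(z)$, again a contradiction.
\end{itemize}

Since $\ell$ is affine, averaging \eqref{key} gives $\liminf_k\sum_{n\ge k}\theta_{kn}e_n(x)\ge t$. As $t<e(x)$ was arbitrary, Fatou's lemma yields
$$F(u,\O)=\int_D e\,dx\le\liminf_{k\to\infty}\sum_{n\ge k}\theta_{kn}F(u_n,\O_n)=m.$$
Hence $\F(\O)=F(u,\O)=m=\inf_\A\F$.
\end{proof}

\begin{rema}
The reduction in \cite{bs} adds and subtracts integrals of $f(x,0,0)$, which (f1)--(f3) allow to be infinite. No such subtraction occurs above. Moreover $1_\O\le\liminf_n1_{\O_n}$ a.e., so the proof applies unchanged under a constraint $|\O|\le M$.
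\end{rema}

The function $u$ of Theorem \ref{exth} satisfies
\begin{equation}\label{min}
F(u,\{u\ne0\})\le F(\tilde u,\{\tilde u\ne0\})\qquad\hbox{for all }\tilde u\in W^{1,p}_0(D).
\end{equation}
In the next two sections $u$ is any function of $W^{1,p}_0(D)$ satisfying \eqref{min}, and $\O=\{u\ne0\}$. This covers all the optimal sets produced by the existence proof of \cite{bs}. By (f2) and the choice $\tilde u=0$, the function $f(x,u,\nabla u)$ is integrable on $\O$.

\section{When the optimal domain is open}\label{sopen}

Set $p^*=dp/(d-p)$ if $p<d$ and $p^*=\infty$ otherwise. The additional assumption made in \cite{bs} is
\begin{equation}\label{growth}
c\big(|z|^p-b(x)|s|^\gamma-g(x)\big)\le f(x,s,z)\le C\big(|z|^p+b(x)|s|^\gamma+g(x)\big),
\end{equation}
where $0<c\le C$, $b\in L^q_{loc}(D)$, $g\in L^\sigma_{loc}(D)$, and
$$p\le\gamma<p^*,\qquad\frac1q<1-\frac\gamma{p^*},\qquad\sigma>\frac dp.$$
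We may take $b,g\ge0$.

We need the Lebesgue point theorem for Sobolev functions (see \cite{fz} and \cite[Section 6.2]{ah}): if $u\in W^{1,p}(\R^d)$, $p\le d$ and $1\le r<p^*$, then
\begin{equation}\label{leb}
\lim_{\rho\to0}\rho^{-d}\int_{B_\rho(x_0)}|u-u(x_0)|^r\,dx=0\qquad\hbox{for q.e. }x_0.
\end{equation}

\begin{theo}\label{thopen}
If $f$ satisfies (f1), (f2), (f3) and \eqref{growth}, then $\O=\{u\ne0\}$ is open, for a suitable quasi continuous representative of $u$.
\end{theo}

\begin{proof}
If $p>d$, then $u$ is continuous, so let $p\le d$. Since $1/q+(\gamma-p)/p^*<p/d$, the inequalities of H\"older and Sobolev give
$$V:=b(1+|u|)^{\gamma-p}+g\in L^\tau_{loc}(D)\qquad\hbox{for some }\tau\in(d/p,\infty).$$
Put $r=p\tau/(\tau-1)$, so that $p<r<p^*$.

Let $U$ be the union of the open balls in $D$ on which $|u|$ has a positive essential infimum. Let $x_0\in D$ satisfy \eqref{leb}. If $u(x_0)=0$, then clearly $x_0\notin U$. We show that $x_0\in U$ if $k:=u(x_0)\ne0$. It follows that $\{u\ne0\}=U$ after changing $u$ on a set of zero capacity.

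\emph{The barrier.} On the unit ball $B$ define
$$v(y)=4\Big(1-\frac{u(x_0+\rho y)}k\Big),\quad V_\rho(y)=\rho^pV(x_0+\rho y),\quad\psi(y)=(1-|y|)^{1-\tau}.$$
The barrier satisfies $\psi\ge1$ and $|\nabla\psi|^p=(\tau-1)^p\psi^r$. For $1\le t\le2$ put
$$A_t=\{v>t\psi\},\qquad w_t=(v-t\psi)^+,\qquad Y(t)=\int_{A_t}v^r\,dy.$$
As $\rho\to0$ we have $Y(1)\to0$ by \eqref{leb}, and $\|V_\rho\|_{L^\tau(B)}\to0$ because $\tau>d/p$. Take $\rho$ so small that both are at most $1$ and $\overline{B_\rho(x_0)}\subset D$. The constants below may depend on $k$, but not on $\rho$ or on the levels.

On $A_t$ we have $v>1$ and $|\nabla\psi|^p\le Cv^r$, which is integrable. By dominated convergence, the compactly supported functions $(\min\{v,N\}-t\psi)^+$ tend to $w_t$ in $W^{1,p}(B)$ as $N\to\infty$. Hence $w_t\in W^{1,p}_0(B)$.

\emph{The comparison.} Let $\tilde u$ be obtained from $u$ by replacing $v$ with $v-w_t=\min\{v,t\psi\}$. In the variable $y$, the two energy densities in \eqref{min} agree a.e.\ outside $A_t$. By (a), they obey the bounds \eqref{growth} also where the respective function vanishes. On $A_t$ the value of $\tilde u$ lies between $k$ and $u$, so
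$$b\big(|u|^\gamma+|\tilde u|^\gamma\big)+g\le CV(1+|u|)^p\le CVv^p.$$
Thus \eqref{min}, \eqref{growth} and H\"older's inequality give
$$\int_{A_t}|\nabla v|^p\,dy\le C\int_{A_t}\big(|\nabla\psi|^p+V_\rho v^p\big)\,dy\le C\big(Y(t)+Y(t)^{p/r}\big)\le CY(t)^{p/r}.$$
The same bound holds for $\int_{A_t}|\nabla\psi|^p\,dy$, so $\|\nabla w_t\|_p^r\le CY(t)$.

\emph{The iteration.} Fix $\bar r\in(r,p^*)$ and put $\kappa=1-r/\bar r>0$. If $1\le t<s\le2$, then $w_t\ge(1-t/s)v\ge(s-t)v/2$ on $A_s$. Since $|A_t|\le Y(t)$, the inequalities of H\"older and Sobolev give
$$(s-t)^rY(s)\le2^r\|w_t\|_r^r\le2^r|A_t|^\kappa\|w_t\|_{\bar r}^r\le CY(t)^{1+\kappa}.$$
For $Y_j=Y(2-2^{-j})$ this reads $Y_{j+1}\le C_02^{rj}Y_j^{1+\kappa}$. Choose $\rho$ so small that $C_0Y_0^\kappa\le2^{-r/\kappa}$. By induction $Y_j\le2^{-rj/\kappa}Y_0$, so $Y(2)=0$, that is, $v\le2\psi$ a.e. Near the origin $\psi\le3/2$. Therefore $u/k\ge1/4$ a.e.\ near $x_0$, and $x_0\in U$.
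\end{proof}

\begin{rema}
The theorem of \cite{gg} also gives the H\"older continuity of $u$, which we neither use nor prove. Under (f1)--(f3) alone the optimal set need not be open: see the counterexample in \cite{bs}.
\end{rema}

\section{When the optimal domain has finite perimeter}\label{speri}

Here the assumptions of \cite{bs} are the following; the first implies (f2) and (f3).
\begin{itemize}
\item[(f2$''$)]$f(x,s,z)\ge c\big(|z|^p-\alpha|s|^p+1\big)$, with $c>0$ and $\alpha<\lambda_{1,p}(D)$;
\item[(f3$''$)]$|f(x,s,z)-f(x,t,z)|\le K|s-t|\big(a(x)+\Phi(s)+\Phi(t)+|z|^p\big)$, with $K>0$ and $a\in L^1(D)$.
\end{itemize}
The function $\Phi(s)$ is $|s|^{p^*}$ if $p<d$, any positive power of $|s|$ if $p=d$, and any continuous function if $p>d$.

\begin{theo}\label{tper}
If $f$ satisfies (f1), (f2$''$), (f3$''$), then $\O=\{u\ne0\}$ has finite perimeter in $\R^d$.
\end{theo}

\begin{proof}
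Let $E_\eps=\{0<|u|\le\eps\}$, and test \eqref{min} with $u_\eps=(|u|-\eps)^+\operatorname{sign}u$. Since $|u_\eps-u|\le\eps$ and $|u_\eps|\le|u|$, condition (f3$''$) and the Sobolev embedding give
$$\int_{E_\eps}f(x,u,\nabla u)\,dx\le\int_{\{|u|>\eps\}}\big[f(x,u_\eps,\nabla u)-f(x,u,\nabla u)\big]\,dx\le C\eps.$$
If $\alpha\eps^p\le1/p$, then (f2$''$) and the inequality $|z|\le|z|^p+1-1/p$ show that $c|\nabla u|\le f(x,u,\nabla u)$ on $E_\eps$. Hence $\varphi_\eps=\min\{|u|/\eps,1\}$ satisfies $\|\nabla\varphi_\eps\|_1\le C/c$. Since $\varphi_\eps\to1_\O$ in $L^1(\R^d)$ as $\eps\to0$, we conclude that $1_\O\in BV(\R^d)$.
\end{proof}

\end{document}
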